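# The algebraic degree and the central curve of semidefinite programs with diagonal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the cost vector of a linear program by a symmetric matrix gives a semidefinite program with diagonal constraints. The Max-Cut relaxation is the best known example. We compute the algebraic degree of these programs in every rank, and the degree and geometric genus of their central curves, for arbitrary constraints and generic cost and right-hand side. With $d$ constraints, the algebraic degree is the number of bases of the constraint matroid times a universal number $T_d=1,2,5,14,43,144,\dots$, a weighted count of shifted standard tableaux. The central curve of Max-Cut on $m$ vertices has degree $T_m-1$. The proofs use Schubert calculus on the Lagrangian Grassmannian.

## 1. Introduction

Let $A$ be a real $d\times m$ matrix of rank $d\ge1$. Let $L\subseteq\mathbb C^m$ be its row space and $M$ the matroid of its columns. For a symmetric $m\times m$ matrix $X$ put $\alpha(X)=A\,\mathrm{diag}(X)$. We study the program

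$$\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad \alpha(X)=b,\quad X\succeq0.\tag{1}$$

If $C$ is diagonal, this is a linear program. If $A$ is the identity and $b=(1,\dots,1)$, it is the Goemans–Williamson relaxation of Max-Cut [GW]. Writing $Z(y)=C+\mathrm{Diag}(y)$, the Karush–Kuhn–Tucker equations of the logarithmic barrier problem are

$$Z(y)X=\lambda I,\qquad \alpha(X)=b,\qquad y\in L.\tag{2}$$

To cover both examples, fix a partition $[m]=E_1\sqcup\dots\sqcup E_p$. Let $\mathcal S$ be the space of complex symmetric matrices that are block diagonal for this partition. Throughout, $C\in\mathcal S$ and $b$ are generic and $A$ is arbitrary. The main case is $p=1$, and linear programming is the case $p=m$.

**Definition 1.1.** A *critical point* is a solution $(y,X)\in L\times\mathcal S$ of (2) with $\lambda=0$. For $r=(r_1,\dots,r_p)$, the *algebraic degree in rank $r$* is the number $\delta_r$ of critical points at which the blocks of $X$ have ranks $r_1,\dots,r_p$. The *central curve* $\mathcal C$ is the Zariski closure of the set of matrices $X$ occurring in solutions with $\lambda\ne0$.

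We will see that $\mathcal C$ is irreducible. It is therefore the Zariski closure of the central path whenever that path exists.

When all constraint matrices are generic, these invariants are well understood. Nie, Ranestad and Sturmfels [NRS] introduced the algebraic degree, and Graf von Bothmer and Ranestad [GR] computed it. Hoşten, Shankar and Torres [HST] identified the degree $\psi_{SDP}(m,d)$ of the central curve with a maximum likelihood degree, which is computed in [MMMSV]. These formulas do not apply to (1), whose constraints are very special. For Max-Cut, the critical points of rank one are the $2^{m-1}$ cut matrices, and those of rank two solve the power flow equations studied by Baillieul and Byrnes [BB]. We know of no earlier formula in higher rank, or for the central curve.

For linear programs, De Loera, Sturmfels and Vinzant allow arbitrary constraints. Write $|\mu(M)|$ for the Möbius number of $M$. It is $0$ if $M$ has a loop and $1$ for the empty matroid.

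**Theorem 1.2** [DSV, Lemma 11]**.** *If the cost vector $c$ and the right-hand side are generic, the central curve of a linear program has degree $|\mu(M')|$, where $M'$ is the matroid of $A$ with the row $c$ appended.*

Linear and semidefinite programs are treated side by side in [HST], and one passes from the second to the first by making both the constraints and the cost diagonal. We ask what happens halfway: if only the constraints are diagonal, does the matroid still determine the answer?

It does, and our main result, Theorem 2.1, says how. For $p=1$ it reads

$$\delta_r=\beta(M)\,T_{d,r},$$

where $\beta(M)$ is the number of bases of $M$ and $T_{d,r}$ is an explicit sum over strict partitions. With $T_d=\sum_rT_{d,r}$, Theorem 3.3 then gives

$$\deg\mathcal C=\beta(M)\,T_d-|\mu(M)|,$$

together with a formula for the genus. Section 4 specializes to Max-Cut, where the optimal solution of a rational instance can have degree $m^{m/2}e^{O(m)}$. In Section 5 we show that $T_d/d!$ is the leading coefficient of the polynomial $\psi_{SDP}(m,d)$.

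## 2. Algebraic Degree and the Lagrangian Grassmannian

### 2.1. The formula

Let $\nu=(\nu_1>\dots>\nu_r>0)$ be a strict partition, of size $|\nu|$ and length $\ell(\nu)=r$. The number of standard tableaux of shifted shape $\nu$ is [Mac, III.8]

$$g^\nu=\frac{|\nu|!}{\nu_1!\cdots\nu_r!}\prod_{i<j}\frac{\nu_i-\nu_j}{\nu_i+\nu_j}.$$

With $\rho=(r,r-1,\dots,1)$, the *Lascoux coefficients* $\psi_\nu$ are defined by the Schur expansion

$$\prod_{1\le i\le j\le r}\frac1{1-u_i-u_j}=\sum_{\ell(\nu)=r}\psi_\nu\,s_{\nu-\rho}(u_1,\dots,u_r).\tag{3}$$

By [LLT], $\psi_\nu$ is the sum of the maximal minors of the matrix $\big(\binom{\nu_i-1}{j}\big)_{i,\,j\ge0}$, with rows ordered by increasing $\nu_i$. Put

$$T_{k,r}=\sum_{|\nu|=k,\ \ell(\nu)=r}\psi_\nu\,g^\nu,\qquad T_k=\sum_rT_{k,r}.$$

The empty partition gives $T_0=T_{0,0}=1$. For example, $T_5=16\cdot1+7\cdot3+3\cdot2=43$, from the partitions $(5)$, $(4,1)$, $(3,2)$.

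**Theorem 2.1.** *For every $A$ and every $r$,*

$$\delta_r=\sum_{B\text{ basis of }M}\ \prod_{j=1}^pT_{|B\cap E_j|,\,r_j}.$$

*Hence the number of critical points is $\Delta(M):=\sum_B\prod_jT_{|B\cap E_j|}$.*

As in [GR], we will write $\delta_r$ as the integral of a Segre class. There the constraints are generic, so no solutions are lost at infinity. Here this has to be proved, and we prove it on the compactification of $L$ studied by Ardila and Boocher [AB]. The Lagrangian Grassmannian and symplectic degeneracy loci have been linked to the generic problem in [MMW] and [And].

### 2.2. Solutions at infinity

For $F\subseteq[m]$, let $L_F\subseteq\mathbb C^F$ be the projection of $L$. On a matrix or on $\mathcal S$, the subscript $F$ denotes passage to principal submatrices. Since $C$ is generic, the following hold for every flat $F$ of $M$.

* **(G1)** The map $y\mapsto Z_F(y)$ from $L_F$ to $\mathcal S_F$ is transversal to each stratum of matrices with prescribed block ranks.
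* **(G2)** The critical points of $\log\det Z_F(y)$ on $L_F$ are nondegenerate.

Both are instances of the transversality of a general translate [Kl], for the group $\mathcal S_F$ acting on itself. For (G2), use the zero fiber of the submersion $Z\mapsto\langle Z^{-1},\mathrm{Diag}(\cdot)\rangle\in L_F^*$.

Let $Y$ be the closure of $L$ in $(\mathbb P^1)^m$. For $y\in Y$ let $F(y)=\{i:y_i\neq\infty\}$. Linear relations among the coordinates persist in limits. Therefore $F=F(y)$ is a flat and $y_F\in L_F$.

Homogenize row $i$ of the equation $Z(y)X=\lambda I$ in the variable $y_i$. This defines a closed subset $\mathcal E\subseteq Y\times\mathcal S\times\mathbb C$. When $y_i=\infty$, the equation says that row $i$ of $X$ vanishes. So, with $F=F(y)$,

$$(y,X,\lambda)\in\mathcal E\iff X\text{ is supported on }F\times F\ \text{ and }\ Z_F(y)X_F=\lambda I.$$

**Lemma 2.2.** *There is a constant $\kappa$ such that $\|X\|\le\kappa(\|\alpha(X)\|+|\lambda|)$ on $\mathcal E$. For generic $b$, every point of $\mathcal E$ with $\alpha(X)=b$ has $y\in L$.*

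*Proof.* The set $\mathcal E$ is closed and stable under scaling $(X,\lambda)$, and $Y$ is compact. For the first claim it is thus enough to show that $\alpha(X)=0$ and $\lambda=0$ force $X=0$.

Let $F=F(y)$. The tangent space at $Z_F$ to its rank stratum consists of the matrices $HZ_F+Z_FH^T$ with $H$ block diagonal. Since $Z_FX_F=0$, the matrix $X_F$ is orthogonal to this space. Since $\alpha(X)=0$, it is also orthogonal to $\mathrm{Diag}(L_F)$. The two spaces span $\mathcal S_F$ by (G1), so $X=0$.

For the second claim, $\alpha(X)$ lies in the span of the columns of $A$ indexed by $F$. This is a proper subspace unless $F=[m]$. ∎

Put $n(r)=\sum_j\binom{r_j+1}2$. Let $\Sigma_r\subseteq L$ be the set where the blocks of $Z(y)$ have kernels $U_1,\dots,U_p$ of dimensions $r_1,\dots,r_p$. By (G1) it is empty or smooth of codimension $n(r)$. The solutions $X$ of $Z(y)X=0$ form a vector bundle

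$$N_r=\bigoplus_j\mathrm{Sym}^2U_j$$

of rank $n(r)$ over $\Sigma_r$, whose total space has dimension $d$. Consequently, for generic $b$:

* **(G3)** At each point of $N_r$ with $\alpha(X)=b$, the matrix $X$ has block ranks $r$, and $\alpha:N_r\to\mathbb C^d$ is a local isomorphism.

Let $\Gamma_r$ be the closure of $\{(y,U_1,\dots,U_p):y\in\Sigma_r\}$ in $Y\times\prod_j\mathrm{Gr}(r_j,\mathbb C^{E_j})$.

**Lemma 2.3.** *For $r\ne0$,*

$$\delta_r=\sum_{\nu^1,\dots,\nu^p}\ \prod_j\psi_{\nu^j}\int_{\Gamma_r}\prod_js_{\nu^j-\rho}(U_j^*),$$

*where the sum is over strict partitions with $\ell(\nu^j)=r_j$ and $\sum_j|\nu^j|=d$.*

*Proof.* Let $P\to\Gamma_r$ be the bundle of lines in $\bigoplus_j\mathrm{Sym}^2U_j$. It has pure dimension $d-1$. As $\mathcal E$ is closed, every point $(y,U,[X])$ of $P$ satisfies $(y,X,0)\in\mathcal E$. By Lemma 2.2, $\alpha$ defines a morphism $P\to\mathbb P^{d-1}$.

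The fiber over a generic $[b]$ lies over $\Sigma_r$, and by (G3) it consists of $\delta_r$ reduced points. Hence

$$\delta_r=\int_Pc_1(\mathcal O(1))^{d-1}=\int_{\Gamma_r}\prod_jc(\mathrm{Sym}^2U_j)^{-1}.$$

Apply (3) to the Chern roots of each $U_j^*$ and take the part of degree $d-n(r)$. ∎

### 2.3. Schubert calculus

Let $LG(n)$ be the variety of Lagrangian subspaces of $\mathbb C^n\oplus\mathbb C^n$ for the standard symplectic form. An isotropic flag $V_1\subset\dots\subset V_n$ and a strict partition $\nu$ define the Schubert variety

$$\Omega_\nu=\{\Lambda:\ \dim(\Lambda\cap V_{n+1-\nu_i})\ge i\ \text{ for }1\le i\le\ell(\nu)\}.\tag{4}$$

It has codimension $|\nu|$, or is empty if $\nu_1>n$. On its open cell, $\dim(\Lambda\cap V_n)=\ell(\nu)$.

Let $\sigma_\nu$ be its class. By Pragacz [Pr, §6], $\sigma_a=c_a(\Lambda^*)$ and

$$\sigma_{a,e}=\sigma_a\sigma_e+2\sum_{i=1}^e(-1)^i\sigma_{a+i}\sigma_{e-i},\qquad \sigma_\nu=\mathrm{Pf}(\sigma_{\nu_i,\nu_j})_{i<j},$$

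where a part $0$ is appended to $\nu$ if its length is odd.

The map $y\mapsto\{(u,-\mathrm{Diag}(y)u):u\in\mathbb C^n\}$ extends to a morphism $\iota:(\mathbb P^1)^n\to LG(n)$, which sends $n$ lines to their direct sum. Let $x_i$ be the pullback of the point class from the $i$th factor.

**Lemma 2.4.** $\displaystyle\iota^*\sigma_\nu=g^\nu\sum_{S\subseteq[n],\ |S|=|\nu|}\ \prod_{i\in S}x_i.$

*Proof.* Put $\xi=\sum x_i$. Since $x_i^2=0$, we have $c(\iota^*\Lambda^*)=\prod(1+x_i)=\exp(\xi)$. Thus $\iota^*\sigma_a=\xi^a/a!$, and

$$\iota^*\sigma_{a,e}=\frac{\xi^{a+e}}{(a+e)!}\left[\binom{a+e}{e}-2\binom{a+e-1}{e-1}\right]=\frac{\xi^a}{a!}\,\frac{\xi^e}{e!}\,\frac{a-e}{a+e}.$$

Schur's identity $\mathrm{Pf}\big(\frac{\nu_i-\nu_j}{\nu_i+\nu_j}\big)=\prod_{i<j}\frac{\nu_i-\nu_j}{\nu_i+\nu_j}$ now gives $\iota^*\sigma_\nu=g^\nu\xi^{|\nu|}/|\nu|!$, which is the claim. ∎

*Proof of Theorem 2.1.* For $r=0$ both sides vanish, so let $r\neq0$. Fix $\nu^1,\dots,\nu^p$ as in Lemma 2.3, and let $\iota_j:Y\to LG(|E_j|)$ be the map $\iota$ in the coordinates $E_j$. We claim that

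$$\int_{\Gamma_r}\prod_js_{\nu^j-\rho}(U_j^*)=\int_Y\prod_j\iota_j^*\sigma_{\nu^j}.\tag{5}$$

Both sides are zero if some $\nu^j_1$ exceeds $|E_j|$. Otherwise, choose a generic complete flag $V^j_\bullet$ in each $\mathbb C^{E_j}$. By [Kl], the left side counts the points $y\in\Sigma_r$ such that

$$\dim\big(U_j\cap V^j_{|E_j|+1-\nu^j_i}\big)\ge i\quad\text{for all }i,j.\tag{6}$$

The map $u\mapsto(u,C_{E_j}u)$ turns $V^j_\bullet$ into an isotropic flag. Graphs of symmetric matrices form a dense open subset of the Lagrangian Grassmannian. Since $C$ and the $V_\bullet^j$ are generic, we obtain a generic tuple of isotropic flags.

By [Kl] again, the right side of (5) counts the points $y\in Y$ with $\iota_j(y)\in\Omega_{\nu^j}$ for all $j$. Moreover, all these points lie in $L$ and map to the open cells. For $y\in L$, the intersection of $\iota_j(y)$ with the graph of $C_{E_j}$ is identified with $\ker Z_{E_j}(y)$. So the points being counted lie in $\Sigma_r$, and on $\Sigma_r$ the conditions (4) and (6) agree. This proves (5).

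For a $d$-subset $B$ of $[m]$, the number $\int_Y\prod_{i\in B}x_i$ is the degree of the projection $Y\to(\mathbb P^1)^B$. It is $1$ if $B$ is a basis and $0$ otherwise. By Lemma 2.4, the integral (5) is therefore $\prod_jg^{\nu^j}$ times the number of bases with $|B\cap E_j|=|\nu^j|$ for all $j$. Substitute this into Lemma 2.3. ∎

## 3. Degree and Genus of the Central Curve

Put $t=1/\lambda$, $W=Z(y)^{-1}$ and $\pi(y)=\alpha(W)$. The solutions of (2) with $\lambda\ne0$ form the set

$$K^\circ=\{(y,t)\in L\times\mathbb C^*:\ \det Z(y)\neq0,\ \pi(y)=tb\},$$

and $X=W/t$ on it. In the coordinates $y=A^T\eta$, the Jacobian determinant of $\pi$ is, up to sign,

$$J=\det\big(A\,(W\circ W)\,A^T\big),$$

where $\circ$ is the entrywise product. We will find the orders of $X$ and $J$ at $t=\infty$ and at $t=0$.

### 3.1. The two special fibers

**Lemma 3.1.** *Near a critical point of rank $r$, the solutions of (2) form a single smooth branch with local parameter $\lambda$. On this branch $J$ has a pole of order $d+n(r)$.*

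*Proof.* Taking Schur complements gives, near the point, an invertible block diagonal matrix $H(y)$, holomorphic in $y$, with

$$H^TZH=Z'\oplus Z''.$$

Here $Z''$ is invertible, and $Z'$ has blocks of sizes $r_j$ and vanishes at the point. By (G1), the $n(r)$ entries of $Z'$ extend to local coordinates $(Z',z)$ on $L$.

The equation $ZX=\lambda I$ says that $X=H(X'\oplus\lambda Z''^{-1})H^T$ with $Z'X'=\lambda I$. By (G3), $X'$ is invertible, so $Z'=\lambda X'^{-1}$. Thus $(X',z,\lambda)$ are local coordinates on $\mathcal E$, and $N_r$ is given by $\lambda=0$. By (G3) again, $(\alpha,\lambda):\mathcal E\to\mathbb C^{d+1}$ is a local isomorphism. This proves the first claim.

For fixed $\lambda\neq0$, the map $(X',z)\mapsto y$ has Jacobian $\lambda^{n(r)}$ times a unit. Its composite with $y\mapsto\lambda\pi(y)=\alpha(X)$ has unit Jacobian. So $\lambda^{d+n(r)}J$ is a unit. ∎

Critical points exist by Theorem 2.1, so $J\not\equiv0$ and $\pi$ is dominant. The set $K^\circ$ is a generic fiber of the map $[\pi]$ from an open subset of $L$ to $\mathbb P^{d-1}$. Hence it is a smooth curve, $[\pi]$ is a submersion along it, and $J$ has finitely many zeros on it. Using $t$ and $[\pi]$ as coordinates on the target of $\pi$, we see that

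$$\mathrm{ord}_q\,J=\mathrm{ord}_q\,dt\qquad\text{for }q\in K^\circ.\tag{7}$$

In particular, $t$ is nonconstant on every component.

Let $K$ be the smooth compactification of $K^\circ$. The coordinate $y$ extends to a map $K\to Y$. By Lemma 2.2, the points added to $K^\circ$ have $t=0$ or $t=\infty$, and at the latter $(y,X)$ is a critical point. By Lemma 3.1, the map $t:K\to\mathbb P^1$ has degree $\Delta(M)$ and is unramified over $\infty$.

For a flat $F$, let $c_F$ be the number of critical points in (G2). For the flat of rank zero, $c_F=1$.

**Lemma 3.2.** *The map $t$ is unramified over $0$. At a point of $K$ with $t=0$, put $F=F(y)$. Then:*

1. *$y_F$ is a critical point of $\log\det Z_F$ on $L_F$, and $W$ equals $Z_F^{-1}$ extended by zeros;*
2. *$J$ vanishes to order $2(d-\mathrm{rk}\,F)$.*

*Each pair consisting of a flat $F$ and such a critical point arises from exactly $|\mu(M/F)|$ points of $K$.*

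*Proof.* On $K^\circ$ we have $(y,W,1)\in\mathcal E$ and $\alpha(W)=tb$. By Lemma 2.2, $W$ is bounded as $t\to0$. Its limit satisfies $(y,W,1)\in\mathcal E$ and $\alpha(W)=0$, which is statement 1.

Fix $F$ and a critical point. Let $G=[m]\setminus F$, let $k=d-\mathrm{rk}\,F$, and put $w_j=1/y_j$ for $j\in G$. Multiply row $j$ of $Z$ by $w_j$ for each $j\in G$. The resulting matrix is holomorphic in $(y_F,w)$, and at $w=0$ it is block triangular with diagonal blocks $Z_F$ and $I$. Inverting it shows that $W$ is holomorphic in $(y_F,w)$, with

$$W_{ij}=\begin{cases}(Z_F^{-1})_{ij}+O(\|w\|)&i,j\in F,\\ O(|w_j|)&i\in F,\ j\in G,\\ w_j\big(I_{ij}+O(\|w\|)\big)&i,j\in G.\end{cases}\tag{8}$$

After row operations we may assume that

$$A=\begin{pmatrix}A'&*\\0&A''\end{pmatrix},$$

where $A'$ represents $M|F$, and $A''$ has $k$ rows and represents the loopless matroid $M/F$. Split $\eta$, $\pi$ and $b$ accordingly. Put $v=tA''^T\eta''$, a vector in the row space $L''$ of $A''$. Then $y_F=A'^T\eta'$, and $y_G$ is $v/t$ plus a linear function of $\eta'$.

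Let $R$ be the closure of the set of entrywise reciprocals of vectors in $L''\cap(\mathbb C^*)^G$. It is a cone of dimension $k$ and degree $|\mu(M/F)|$ by [PS]. Suppose $x\in R$ has support $S\ne\emptyset$. The projection of $L''$ to $\mathbb C^S$ is closed, so some $u\in L''$ has $u_i=1/x_i$ on $S$. Then $u\cdot x=|S|\neq0$, so $A''x\ne0$.

It follows that $\|A''x\|\ge\varepsilon\|x\|$ on $R$ for some $\varepsilon>0$, and that $A'':R\to\mathbb C^k$ is finite of degree $|\mu(M/F)|$. For generic $b''$ the fiber lies in $(\mathbb C^*)^G$. Thus

$$A''(1/v)=b'',\qquad v\in L''\tag{9}$$

has $|\mu(M/F)|$ solutions, all nondegenerate.

Consider a point of $K$ with $t=0$ that gives our pair. Near it $\eta'$ is bounded, so by (8) we have $W_{jj}/t=(1+o(1))/v_j$ for $j\in G$. The equation $\pi''=tb''$ and the inequality on $R$ show that $1/v$ is bounded. Hence $v$ converges to a solution of (9).

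Conversely, fix a solution of (9). By (8), the equations $\pi'=tb'$ and $\pi''/t=b''$ are holomorphic in $(\eta',v,t)$ near the corresponding point with $t=0$. At $t=0$ they separate into $A'\mathrm{diag}(Z_F^{-1})=0$ and (9), and both systems are nondegenerate. The implicit function theorem gives exactly one branch, with local parameter $t$.

On this branch, (8) shows that

$$A(W\circ W)A^T=\begin{pmatrix}Q'+O(t)&O(t^2)\\O(t^2)&t^2Q''+O(t^3)\end{pmatrix}.$$

Here $Q'=A'(Z_F^{-1}\circ Z_F^{-1})A'^T$ and $Q''=A''\mathrm{Diag}(v)^{-2}A''^T$, evaluated at $t=0$. Up to sign these are the Jacobian matrices of the two systems, so they are invertible. Hence $J$ has order $2k$. ∎

Counting the zeros of $t$ gives

$$\Delta(M)=\sum_{F\text{ flat}}c_F\,|\mu(M/F)|.\tag{10}$$

The same identity holds for each restriction $M|F$ with the induced partition, where $\Delta=1$ in rank zero. Möbius inversion in the lattice of flats yields

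$$c_F=\sum_{F'\subseteq F,\ F'\text{ flat}}(-1)^{\mathrm{rk}F-\mathrm{rk}F'}\,\Delta(M|F').\tag{11}$$

### 3.2. The formulas

We now exclude the case $d=p=m$, in which $\mathcal C$ is a point.

**Theorem 3.3.** *The central curve is irreducible, and*

$$\deg\mathcal C=\sum_{B\text{ basis of }M}\ \prod_{j=1}^pT_{|B\cap E_j|}\ -\ |\mu(M)|.$$

*Its geometric genus is*

$$1+\frac12\sum_r\big(d-2+n(r)\big)\,\delta_r-\sum_{F\text{ flat}}(d-\mathrm{rk}\,F)\,c_F\,|\mu(M/F)|,$$

*with $\delta_r$ given by Theorem 2.1 and $c_F$ by (11).*

*Proof.* We first show that $K$ is connected. Let $F$ be the complement of the set of coloops. It is a flat with $|\mu(M/F)|=1$. Since $M|F$ has no coloops, some real vector $x$ orthogonal to $L_F$ has no zero entry.

For $C_F=\mathrm{Diag}(1/x)$, the origin is a critical point of $\log\det Z_F$. Its Hessian $-\sum x_i^2y_i^2$ is definite on the real points of $L_F$, so the critical point persists for all nearby $C_F$. Hence $c_F>0$ for generic $C$.

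Fix a generic $C$ and one of these $c_F$ points. By Lemma 3.2 it determines exactly one branch of $K$, which varies continuously with $b$. The component containing this branch is therefore invariant under monodromy in $b$. But monodromy is transitive on the components of a generic fiber of $[\pi]$, because $L$ is irreducible. So there is only one component.

Since $C\notin\mathrm{Diag}(L)$, the equation $X^{-1}=tC+\mathrm{Diag}(ty)$ determines $(y,t)$ from $X$. So $K$ is birational to $\mathcal C$, and $\deg\mathcal C$ is the number of poles on $K$ of a generic linear function of $X$.

There are no poles where $t\ne0$. By Lemma 3.2, $X=W/t$ has a simple pole at each of the $\Delta(M)$ zeros of $t$, except those with $F=\emptyset$, where it is regular. There are $|\mu(M)|$ exceptions. This includes the case where $M$ has a loop, since $\emptyset$ is then not a flat. The degree formula follows.

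Finally, $J$ has as many zeros as poles on $K$. By (7) and Lemmas 3.1 and 3.2, the ramification divisor of $t$ has degree

$$\sum_r\big(d+n(r)\big)\delta_r-2\sum_F(d-\mathrm{rk}\,F)\,c_F\,|\mu(M/F)|.$$

Apply the Riemann–Hurwitz formula, with $\deg t=\sum_r\delta_r$. ∎

## 4. Max-Cut Programs

Let $p=1$, $A=I_m$ and $m\ge2$. Congruence by a diagonal matrix takes any $b\in(\mathbb C^*)^m$ to $(1,\dots,1)$. So our results apply to this right-hand side, with $C$ generic.

**Corollary 4.1.** *The Max-Cut relaxation on $m$ vertices with generic weights has algebraic degree $T_{m,r}$ in rank $r$. Its central curve has degree $T_m-1$ and geometric genus*

$$1-mT_{m-1}+\frac12\sum_r\left(m-2+\binom{r+1}2\right)T_{m,r}.$$

*Proof.* There is one basis, every subset is a flat, and all the Möbius numbers are $1$. By (10),

$$\sum_F(m-|F|)\,c_F=\sum_{i=1}^m\ \sum_{F\not\ni i}c_F=mT_{m-1}.$$

Now apply Theorems 2.1 and 3.3. ∎

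The first values are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $T_{m,1}$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
| $T_{m,2}$ | 0 | 1 | 6 | 27 | 110 | 430 | 1652 |
| $T_{m,3}$ | 0 | 0 | 0 | 0 | 2 | 28 | 248 |
| degree of $\mathcal C$ | 1 | 4 | 13 | 42 | 143 | 521 | 2027 |
| genus of $\mathcal C$ | 0 | 1 | 8 | 44 | 218 | 1059 | 5195 |

**Example 4.2.** Write $X$ as the Gram matrix of vectors $v_1,\dots,v_m$ spanning $\mathbb C^r$, with $v_i\cdot v_i=1$. Then $T_{m,r}$ counts, modulo $O(r,\mathbb C)$, the critical configurations of the spin energy $\sum C_{ij}\,v_i\cdot v_j$. Planar spins therefore have $T_{m,1}+2T_{m,2}$ critical configurations modulo rotation. The table gives $2,6,20,70,252,924,3432$. These are the Baillieul–Byrnes numbers $\binom{2m-2}{m-1}$ from [BB], which provides an independent check.

**Proposition 4.3.** *Let $r\ge2$ and $\binom{r+1}2\le m$. There is an integer cost matrix for which the Max-Cut relaxation has an optimal solution of rank $r$ whose entries generate a number field of degree exactly $T_{m,r}$. Moreover,*

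$$2^{-m/2}\sqrt{m!}\le T_m\le4^m\sqrt{m!}.$$

*Thus $\deg\mathcal C$ and the largest of these field degrees are both $m^{m/2}e^{O(m)}$.*

*Proof.* Choose unit vectors $v_1,\dots,v_m\in\mathbb R^r$ such that the $v_iv_i^T$ span the symmetric $r\times r$ matrices. Let $X_0$ be their Gram matrix, and choose $C_0\succeq0$ whose kernel is the range of $X_0$. Any optimal solution for $C_0$ has the form $(v_i^TQv_j)$ with $v_i^TQv_i=1$ for all $i$. This forces $Q=I$, so $X_0$ is the only optimum.

By compactness, an optimum $X$ for a nearby real $C$ is close to $X_0$. It satisfies $Z(y)X=0$ with $y=-\mathrm{diag}(CX)$, so $Z(y)$ is close to $C_0$. The ranks of $X$ and $Z(y)$ are then at least $r$ and $m-r$, and their product is zero. Hence $X$ has rank $r$.

For $r\ge2$ the quadric $v\cdot v=1$ in $\mathbb C^r$ is irreducible. So is the variety of rank $r$ symmetric matrices with unit diagonal, as the image of an open subset of a product of such quadrics. The triples $(C,y,X)$ with $Z(y)X=0$ form a vector bundle over this variety, defined over $\mathbb Q$. Its projection to $C$ has degree $T_{m,r}$.

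By Hilbert's irreducibility theorem, the rational $C$ whose fiber is a single Galois orbit of that size are dense among real matrices. Take one near $C_0$ and clear denominators.

For the bounds we use Schur's identity $\sum_{|\nu|=m}2^{m-\ell(\nu)}(g^\nu)^2=m!$; see [Mac, III.8]. It gives $g^\nu\le\sqrt{m!}$ and $\sum_\nu g^\nu\ge2^{-m/2}\sqrt{m!}$. By [GV], the minors that sum to $\psi_\nu$ count families of nonintersecting lattice paths. The paths have fixed starting points, lengths $\nu_i-1$, and two choices at each step. One of the minors is unitriangular, so $1\le\psi_\nu\le2^m$. Finally, there are at most $2^m$ partitions of $m$. ∎

## 5. Linear Programs and Generic Semidefinite Programs

For $p=m$, Theorem 3.3 gives the degree in Theorem 1.2 in the form $\beta(M)-|\mu(M)|$. It also gives the geometric genus of the central curve of a linear program for every $A$. If $A$ is generic, then $c_F=0$ for all nonempty proper flats, and the genus is

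$$1+(d-1)\binom md-d\binom{m-1}{d-1}.$$

This equals the arithmetic genus found in [DSV] and [HST].

For $p=1$ and generic $A$, the degree is

$$T_d\binom md-\binom{m-1}{d-1}.\tag{12}$$

For $(m,d)=(4,2),(5,2),(4,3),(5,3)$, the genera are $1,3,10,33$. The first three agree with the arithmetic genera computed in [HST] for fully generic constraints, and the last is the value conjectured there.

Our last statement shows that, for fixed $d$, the degree (12) is asymptotic to the fully generic degree.

**Corollary 5.1.** *The leading coefficient of $\psi_{SDP}(m,d)$, as a polynomial in $m$, is $1/d!$ times the number of critical points of the Max-Cut relaxation on $d$ vertices:*

$$\psi_{SDP}(m,d)=\frac{T_d}{d!}\,m^d+O(m^{d-1}).$$

*Proof.* Let $\phi(m,d)$ be the maximum likelihood degree of a generic linear concentration model of dimension $d$. By [HST], $\psi_{SDP}(m,d)=\phi(m,d+1)$, and $\phi(m,d)=O(m^{d-1})$. Propositions 3.4 and 3.5 and Theorems 3.7 and 4.3 of [MMMSV] give, for large $m$,

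$$\phi(m,d)+\phi(m,d+1)=\sum_{|\nu|=d}\psi_\nu\,LP_\nu(m).$$

Here $LP_\nu$ is the Lascoux polynomial of the set $\{\nu_i-1\}$. By [BCMVV], its leading term is $g^\nu m^d/d!$. The right side therefore has leading term $T_d\,m^d/d!$, and Theorem 2.1 identifies $T_d$ with the Max-Cut count. ∎
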